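# A single particle in a multiscale logarithmic potential: the free energy uniformly in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fyodorov and Bouchaud used replicas to compute the free energy of a particle in an $N$-dimensional superposition of logarithmically correlated Gaussian potentials, sending first $N$ and then the sample size $R$ to infinity. They conjectured that the leading term, that of the Generalized Random Energy Model, is correct for every $N$. We prove this for any spectrum of length scales and any positive temperature, with an error bound uniform in $N\ge1$. For a spectrum with a positive Lipschitz density, in the glass phase, we prove the expansion
$$\mathbb E\ln Z=\mathcal P\,N\ln R+\mathcal C\,N-\mathcal A\,(N\ln R)^{1/3}+\dots$$
as $R\to\infty$, with explicit coefficients and again uniformly in $N$. The third term dominates the remainder for $N\le(\ln R)^{2-\varepsilon}$. In this setting the replica prediction for the subleading term is correct if and only if $N\gg\sqrt{\ln R}$.

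## 1. Introduction

A point particle in a random potential is the simplest caricature of a glass. It has two large parameters, the dimension $N$ and the size $R$ of the sample, and each comes with its own theory. For $N\to\infty$ the model is a mean-field spin glass, solved by Parisi's scheme. For fixed $N$ and logarithmic correlations it is a relative of the branching random walk.

Fyodorov and Bouchaud [1] connected the two pictures. They superposed logarithmic potentials with cutoffs $R^\nu$, $0\le\nu\le1$, computed the free energy by replicas at $N=\infty$, and expanded it for large $R$. The term of order $\ln R$ is that of Derrida's Generalized Random Energy Model (GREM) [2,3]. They also found the next term, a constant, and conjectured that the GREM behaviour persists in every dimension.

In this paper we treat the two parameters together, letting $R\to\infty$ with no restriction on $N$. We prove the conjectured free energy for every spectrum of exponents $\nu$. For a spectrum with a positive Lipschitz density, in the glass phase, we obtain two more terms. One is the constant of [1]. The other, of order $(N\ln R)^{1/3}$, is invisible at $N=\infty$ and overtakes the constant below the dimension $\sqrt{\ln R}$.

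The usual comparisons of a Euclidean field with a tree lose a dimension-dependent constant, and here that constant is one of the terms to be computed. We replace them by mean-field inequalities that hold exactly for every $N$, applied scale by scale around the particle.

Section 2 recalls earlier results and proves these inequalities. Section 3 defines the multiscale model, states the theorems and proves them. Section 4 discusses their consequences and limits. The overlap function and two random walk estimates are treated in the appendices.

## 2. A particle in a Gaussian landscape

### 2.1 Setting and earlier results

Let $V$ be a centred Gaussian field on $\mathbb R^N$ with $V(0)=0$. Its structure function and partition function are
$$\tfrac12\mathbb E\big(V(\mathbf r)-V(\mathbf r')\big)^2=N\Big[f(0)-f\Big(\frac{|\mathbf r-\mathbf r'|^2}{2N}\Big)\Big],\qquad Z=\int_{|\mathbf r|\le R\sqrt N}e^{-V(\mathbf r)/T}\,d^N\mathbf r .\tag{1}$$

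For $N\to\infty$ the replica solution is due to Fyodorov and Sommers [4]. On a sphere the model is a spherical spin glass, whose limiting free energy is known [5]. Klimovsky [6] proved a Parisi-type upper bound on product spaces and announced the formula for the ball. Ben Arous and Kivimae [7] computed the limit for the related elastic manifold. All these results keep $f$ fixed.

In fixed dimension, freezing in a single logarithmic potential was predicted in [8] and is now well understood [9,10]. The closest work on the conjecture of [1] is that of Arguin and Ouimet [11] and Ouimet [12]. They obtained the GREM free energy and overlap structure for the two-dimensional discrete free field with finitely many scale-dependent variances. Fels [13] studied the subleading order of its maximum.

For branching Brownian motion with smoothly decreasing variance, Fang and Zeitouni [14] discovered a correction of order $t^{1/3}$ to the maximum. Maillard and Zeitouni [15], and Mallein [16] for branching random walks, identified its coefficient. Xie [17] treats related Gaussian fields. The Airy functional in Theorem 2 below is the one found in [15,16].

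We know of no earlier result for (1) in which $N$ and $R$ grow together. Our proofs use only Gaussian integration by parts, the Gaussian Poincaré inequality and the following standard facts [18].

**(G1) Concentration.** Let $F$ be a $\varsigma$-Lipschitz function of independent standard Gaussians. An example is $\ln\int e^X$, with $\varsigma^2=\sup\operatorname{Var}X$. Then $\ln\mathbb Ee^{t(F-\mathbb EF)}\le t^2\varsigma^2/2$. Consequently $\mathbb P(F\ge m)\ge p$ implies $\mathbb EF\ge m-\varsigma\sqrt{2\ln(1/p)}$. Also $\mathbb E_{\mathsf Q}F\le\mathbb EF+\varsigma\sqrt{2\mathcal K}$ for any law $\mathsf Q$ of relative entropy $\mathcal K$.

**(G2) Comparison.** If the structure functions of two centred fields differ by at most $\Delta$ on the domain of integration, the two values of $\mathbb E\ln\int e^X$ differ by at most $\Delta$.

**(G3) Jensen's inequality.** Adding an independent centred stationary field of variance $\varsigma^2$ raises $\mathbb E\ln\int e^X$ by an amount in $[0,\varsigma^2/2]$.

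**(G4) Hypercontractivity.** Let $(g_i,g_i')$ be independent Gaussian pairs with standard marginals and correlations in $[0,\rho]$, $\rho\le1$. If $F,F'\ge0$ have mean one, then
$$\mathbb EF(g)F'(g')\le\|F\|_{1+\rho}\|F'\|_{1+\rho}\le(\mathbb EF^2\,\mathbb EF'^2)^\rho .$$

### 2.2 One band of logarithmic correlations

Throughout, $\gamma$ is Euler's constant, $R$ is large, and
$$\ell=\ln R,\quad n=2\ell,\quad L=(\ln n)^5,\quad v=NL,\quad h=(Nn)^{1/3},\quad \mathcal E=\sqrt v\,(\ln n)^2+N/n .\tag{2}$$
All constants and all symbols $O$ and $o$ are uniform in $N\ge1$. Note that $\mathcal E=o(v)$. "With high probability" (w.h.p.) means outside an event of probability $O(n^{-m})$ for every $m$.

We write $u(x)=|x|^2/2$ and normalize Lebesgue measure as $\mathrm dx=(N/2\pi e)^{N/2}d^Nx$. The centred Gaussian law of covariance $(t/N)\,\mathrm{Id}$ then has density
$$p_t(x)=t^{-N/2}e^{N/2-Nu(x)/t}\tag{3}$$
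and entropy $\frac N2\ln t$. Let $P_t$ denote convolution with $p_t$.

Let $0\le\theta(s)\le1$ be supported in $[0,2L]$, and put $K(u)=\int\theta(s)^2e^{-ue^s}ds$. The function $K$ is convex and decreasing, and $u|K'(u)|\le1$. Let $X$ be the smooth stationary field with covariance $NK(u(x-y))$, and set
$$w=e^{X-NK(0)/2},\qquad W_t=P_tw(0).$$
The law $w(x)\mathbb P$ is called *planted at* $x$. Under it the field is shifted by $NK(u(\cdot-x))$.

**Lemma 1.** *For every $N\ge1$ and $t,d>0$:*

*(a)* $\mathbb E\ln W_t\le-\frac N2K(t)$.

*(b)* $\mathbb E\,W_t\ln W_t\ge\frac N2\big[K(d)+d|K'(d)|-\ln(1+t|K'(d)|)\big]$.

*(c) If $t\le1$, then under the law planted at $0$, w.h.p.,*
$$\ln\int_{u(y)\le t}w(y)\,\mathrm dy\le\tfrac N2\big[K(t)+\ln t+1\big]+3\mathcal E .$$

These are Euclidean versions of the interpolation bounds of Guerra [19] and of planted inference models [20]. The decomposition into shells in (c) follows El Alaoui and Krzakala [21]. The identity $\mathbb E\langle u_{12}\rangle=t$ below is the statistical tilt symmetry [22].

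*Proof.* Replace $K$ by $rK$, $0\le r\le1$. Let $\langle\cdot\rangle$ average over independent samples $x^1,x^2$ from $p_tw/W_t$, and put $u_{12}=u(x^1-x^2)$.

(a) By stationarity $\mathbb E\ln P_tw(z)$ does not depend on $z$. Its Laplacian is $N^2t^{-2}(\mathbb E\langle u_{12}\rangle-t)$, so $\mathbb E\langle u_{12}\rangle=t$. Integration by parts and convexity give
$$\partial_r\mathbb E\ln W_t=-\tfrac N2\mathbb E\langle K(u_{12})\rangle\le-\tfrac N2K(t).$$

(b) Put $\phi(r,t)=\mathbb EW_t\ln W_t$. Integration by parts gives $\partial_r\phi=\frac N2\mathbb EW_t\langle K(u_{12})\rangle$. The heat equation, stationarity and $\mathbb EW_t\langle|x|^2\rangle=t$ give
$$\partial_t\phi=-\frac1{2N}\mathbb E\frac{|\nabla P_tw(0)|^2}{W_t}=-\frac N{2t^2}\big(t-\mathbb EW_t\langle u_{12}\rangle\big).$$
Let $c=|K'(d)|$ and $1/t_r=1/t+(1-r)c$. Since $K(u)+cu\ge K(d)+cd$,
$$\frac{d}{dr}\phi(r,t_r)\ge\tfrac N2\big[K(d)+cd-ct_r\big].$$
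Integrate over $r$, using $\phi(0,\cdot)=0$.

(c) Let $t_i=te^{-i/n}$ for $0\le i\le\lceil3nL\rceil$. These levels of $u$ cut the ball into shells and an innermost ball. On the piece with outer level $t_i$ we have $K(u)\le K(t_i)+1/n$ and $1\le(et_i)^{N/2}p_{t_i}$. Its planted mass is therefore at most $e^{NK(t_i)+N/n}(et_i)^{N/2}W_{t_i}$, where $W_{t_i}$ is unplanted. By (a) and (G1), w.h.p. $\ln W_{t_i}\le-\frac N2K(t_i)+\mathcal E$ for all $i$. Finally, $K(t)+\ln t$ increases with $t$, and there are fewer than $e^{\mathcal E}$ pieces. ∎

The basic band is $k(u)=\int_0^Le^{-ue^s}ds$. For $e^{-L/2-1}\le u\le e^{-L/16}$,
$$k(u)=-\ln u-\gamma+O(e^{-L/16}),\qquad u|k'(u)|=1+O(e^{-L/16}),\tag{4}$$
and modes $s>L$ would only contribute to these errors. Put
$$\tau=e^{-L/8},\qquad I=\tfrac N2(L/8+1-\gamma).$$
For $K=(1-\epsilon)k$, Lemma 1(b) with $d=e^{-L/4}$ gives
$$\mathbb E\big[w(0)\,P_\tau(\ln P_\tau w)(0)\big]=\mathbb E\,W_\tau\ln W_\tau\ge I-\tfrac N2\epsilon(L/4+1)-\mathcal E .\tag{5}$$
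The equality follows from stationarity.

## 3. The multiscale potential in arbitrary dimension

### 3.1 Definition of the model and results

Fix $a\ge0$ and a finite positive measure $\varrho$ on $[0,1]$, the *spectrum*. The model of [1] is (1) with
$$f(u)=-\int\ln(u+a^2+R^{2\nu})\,\varrho(d\nu).\tag{6}$$
Set $\sigma(y)=\varrho([0,y])^{1/2}$, $T_{\min}=\sigma(0)$ and $T_c=\sigma(1)$. In [1] the function $\sigma^2$ is called $\Phi'$. The GREM value is
$$\mathcal P(T)=1+2\int_0^1\varphi\Big(\frac{\sigma(y)}T\Big)dy,\qquad\varphi(\lambda)=\tfrac12\lambda^2-\tfrac12(\lambda-1)_+^2 .\tag{7}$$

**Theorem 1.** *For every $\varrho$, $a$ and $T>0$ there are $C$ and $R_0$ such that, for all $R\ge R_0$ and all $N\ge1$,*
$$\big|\mathbb E\ln Z-\mathcal P(T)N\ell\big|\le C\big[(N\ell)^{1/3}+N(\ln\ell)^5\big].\tag{8}$$

Our main result resolves the correction. Let $-\alpha_1=-2.338\ldots$ be the largest zero of the Airy function.

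**Theorem 2.** *Suppose that $\varrho$ has a strictly positive Lipschitz density on $[0,1]$, together with a possible atom at $0$. Let $T_{\min}<T<T_c$, define $\nu_*$ by $\sigma(\nu_*)=T$, and put*
$$\mathcal C=\ln\sqrt{2\pi}+1-\frac{T_c}T\ln2-\frac{T_{\min}^2}{2T^2}\ln(1+a^2),\qquad \mathcal A=\frac{\alpha_1}T\int_{\nu_*}^1\sigma^{1/3}(\sigma')^{2/3}\,dy .$$
*For every $\delta>0$ there is $R_0$ such that, for all $R\ge R_0$ and all $N\ge1$,*
$$\Big|\mathbb E\ln Z-\mathcal PN\ell-\mathcal CN+\mathcal A(N\ell)^{1/3}\Big|\le\delta\,(N\ell)^{1/3}+\frac{N(\ln\ell)^{19}}{\ell}.\tag{9}$$

Without an atom $T_{\min}=0$, so the theorem then covers the whole glass phase. The coefficients $\mathcal P$ and $\mathcal C$ are the quantities $-\mathcal F/T$ and $-\delta F/T$ predicted in [1]. (The squared cutoff of the component $\nu=0$ in (6) is $1+a^2$.)

The mechanism is as follows. We reveal the potential at the position of the particle from coarse to fine scales, which produces a random walk. The walk has to stay below a barrier, and this confinement costs $\mathcal A(N\ell)^{1/3}$. The height of the barrier contains a term of order $N$. Lemma 1(b) bounds this term from one side, Lemma 1(c) bounds it from the other, and the two bounds agree.

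### 3.2 A model made of blocks

Let $X_0,\dots,X_J$ be independent fields, where $1\le J\le2n/L$ and $X_j$ has covariance $Nk(e^{jL}u(x-y))$. Thus $X_j$ carries the modes $s\in[jL,(j+1)L]$ and has variance $v$. Put
$$w_j=e^{X_j-v/2},\qquad m_j=\tfrac N2\big[(j+1)L+\gamma-1\big].$$
Take amplitudes $\lambda_0\ge\dots\ge\lambda_J=1$, bounded by a fixed constant, and let $\kappa_j=\lambda_j-\lambda_{j+1}$ for $j<J$. Define
$$\mathcal Z=\int_{u(x)\le e^{-b}}e^{\sum_j\lambda_jX_j(x)}\mathrm dx,\qquad \mathcal M=v\sum_{j=0}^J(\lambda_j-\tfrac12)-N\lambda_0(b-\gamma)+\tfrac N2(1-\gamma).\tag{10}$$
Let $\alpha=2^{-1/3}\alpha_1$. This is the lowest Dirichlet eigenvalue of $-\frac12\partial_\zeta^2+\zeta$ on $(0,\infty)$.

**Proposition.** *There is $b\in[L/16,L/2]$, depending only on $N$ and $n$, such that the following holds for large $n$.*

*(i) We have*
$$-C(h+\mathcal E)\le\mathbb E\ln\mathcal Z-\mathcal M\le C\mathcal E+v\sum\kappa_j^2 .$$
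*If $\sum_{j\ge1}c_jX_j$ is added to the exponent of $\mathcal Z$, with bounded real $c_j$, the upper bound holds with the additional term $v\sum(c_j+c_j^2)$.*

*(ii) Let $\bar\lambda$ be a fixed continuous function which equals $1$ on $[y_*,2]$ and has a strictly negative Lipschitz derivative on $[0,y_*]$. Suppose that $JL\ge y_*n-CL$, that $\kappa_j\le CL/n$, and that $\sum_j\big|\kappa_j-\frac Ln|\bar\lambda'(jL/n)|\big|=o(1)$. Then for every $\delta>0$*
$$\big|\mathbb E\ln\mathcal Z-\mathcal M+\alpha\mathcal Ih\big|\le\delta h+C_\delta(\mathcal E+NL^2/n),\qquad\mathcal I=\int_0^{y_*}\bar\lambda^{1/3}|\bar\lambda'|^{2/3}.$$

We first isolate the one-dimensional part of the proof. Given a sequence $\xi_0,\dots,\xi_J$, widths $\omega_j>0$ and a function $U$, define recursively
$$A_j=\sum_{i<j}\frac{U(\zeta_i)}{\omega_i^2},\qquad Y_j=A_j-\xi_j,\qquad\zeta_j=\frac{Y_j}{\sqrt v\,\omega_j}.\tag{11}$$
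Here $Y_j$ plays the role of the distance to the barrier. With $e_j=\kappa_j\sqrt v\,\omega_j$ and $e_j'=\lambda_{j+1}\omega_j^{-2}$, summation by parts gives
$$\Pi:=\sum_{j<J}\kappa_j\xi_j+A_J=\sum_{j<J}\big[e_j'U(\zeta_j)-e_j\zeta_j\big].\tag{12}$$

**Lemma 2.** *For $0<\delta<1$ there are constants $\omega_*,M,B,C_\delta$, depending only on $\delta$, with the following properties. Suppose that $\xi$ has independent $\mathcal N(0,v)$ increments, that $\omega_j\ge\omega_*$, and that $|\omega_j/\omega_{j+1}-1|\le\omega_j^{-3}$.*

*(a) There is a bounded Lipschitz function $U$, depending only on $\delta$, with $U(\zeta)\le\zeta+M\zeta_--\alpha+\delta$ and such that, for any $\xi_0$,*
$$\mathbb Ee^{-A_j}\le C_\delta\exp\Big(C_\delta\sum_i\omega_i^{-3}\Big).$$

*(b) Take $U(\zeta)=\zeta-\alpha-\delta$ and $\xi_0=-\sqrt v$. There are functions $q_j(\xi_1,\dots,\xi_j)\in[0,C_\delta\omega_{j-1}]$, each of mean one given the past, such that $q_1\cdots q_j>0$ implies*
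$$\zeta_0,\dots,\zeta_j\in(0,B),\qquad q_1\cdots q_j\le C_\delta\,\omega_0\,e^{-A_j}.$$

The proof is in Appendix B. We now choose the widths. Put $\Omega=h/\sqrt v$, so that $\Omega^3=n/(L\sqrt v)$.

For part (i) of the Proposition we take $\delta=\frac12$ and the constant width $\omega=\max(\omega_*,\Omega)$. If $q_1\cdots q_J>0$, then (12) gives
$$\Pi\ge-C(J\omega^{-2}+\sqrt v\,\omega)\ge-C(h+\mathcal E).\tag{13}$$

For part (ii) we may assume that $\Omega$ exceeds any given constant depending on $\delta$. Otherwise $h=O(\sqrt v)$, and (ii) follows from (i). Take $\omega_j=\Omega\,\bar\omega(jL/n)$, where $\bar\omega$ is positive and Lipschitz on $[0,2]$, equals $(\bar\lambda/|\bar\lambda'|)^{1/3}$ on $[0,y_*]$, and satisfies $\int_{y_*}^2\bar\omega^{-2}\le\eta$. Since $L/n=\Omega^{-3}/\sqrt v$, these widths are admissible in Lemma 2, and $\sum\omega_j^{-3}\le C_\delta\sqrt v$. Riemann sums give
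$$\sum e_j=(\mathcal I+o(1))h,\qquad\sum|e_j-e_j'|\le(\eta+o(1))h .$$
Write the summand of (12) as $(e_j'-e_j)U(\zeta_j)+e_j(U(\zeta_j)-\zeta_j)$, and choose $\eta$ small in terms of $\delta$. We obtain
$$\Pi\le-(\alpha\mathcal I-C\delta)h+M\sum\kappa_j(Y_j)_-\qquad\text{in case (a),}\tag{14}$$
$$\Pi\ge-(\alpha\mathcal I+C\delta)h\qquad\text{in case (b), if }q_1\cdots q_J>0.\tag{15}$$

### 3.3 The upper bound

Here $b\in[L/16,L/2]$ is arbitrary. Put $t=e^{-b}$, let $\mu_0=p_tw_0/P_tw_0(0)$, and define on all of $\mathbb R^N$
$$\xi_j(x)=\ln\big(\mu_0w_1\cdots w_j\big)(x)-m_j .$$
Then $\xi_j-\xi_{j-1}=X_j-v$.

We compare two joint laws of the fields and a point $x$. Under $\mathsf Q$ the fields have their usual law and $x$ is a Gibbs sample for (10). Under $\mathsf P^*$ the field $X_0$ has its usual law, $x$ is drawn from $\mu_0$, and $X_1,\dots,X_J$ are planted at $x$. Let $\mathcal K$ be the relative entropy of $\mathsf Q$ with respect to $\mathsf P^*$. Writing out its definition gives
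$$\mathbb E\ln\mathcal Z=\mathbb E_{\mathsf Q}\Big[\sum\lambda_jX_j(x)-\xi_J(x)\Big]-m_J-\mathcal K .$$
On the ball, $\ln p_t\ge\frac N2(b-1)$. Lemma 1(a) and (4) therefore give
$$\mathbb E_{\mathsf Q}X_0\le v-N(b-\gamma)+\mathbb E_{\mathsf Q}\xi_0+\mathcal E.$$
After summation by parts,
$$\mathbb E\ln\mathcal Z\le\mathcal M+\Theta+C\mathcal E,\qquad\Theta=\mathbb E_{\mathsf Q}\sum_{j<J}\kappa_j\xi_j(x)-\mathcal K .\tag{16}$$

**The barrier.** Define $A_j(x)$ and $Y_j(x)$ by (11), either with $U=0$, or with the function $U$ of Lemma 2(a) and the widths chosen for (ii). Put $\varsigma^2=v\sum\kappa_j^2$. We claim that
$$\mathbb E_{\mathsf Q}\sum_{j<J}\kappa_j\,Y_j(x)_-\le C\mathcal E+\varsigma\sqrt{2\mathcal K}.\tag{17}$$

Let $t_j=\tau e^{-(j+1)L}$, and set
$$F_j=P_{t_j}(\ln P_{t_j}w_{j+1}),\qquad\Sigma_j=\int(P_{t_j}w_{j+1})\,e^{m_j-Y_j}\,\mathrm dz .$$
Since $e^{m_j-Y_j}=\mu_0w_1\cdots w_je^{-A_j}$, we have $\mathbb E\Sigma_j=\mathbb E_{\mathsf P^*}e^{-A_j}$. Under $\mathsf P^*$ the increments of $\xi(x)$ are independent $\mathcal N(0,v)$. Lemma 2(a) thus gives $\mathbb E\Sigma_j\le e^{\mathcal E}$, and so $\mathbb E(\ln\Sigma_j)_+\le2\mathcal E$.

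Apply the Gibbs variational inequality to $\ln\Sigma_j$ with the trial density $p_{t_j}(\cdot-x)$. Because $m_j+\frac N2\ln t_j=-I$, it yields, for every $x$,
$$-P_{t_j}Y_j(x)\le\ln\Sigma_j+I-F_j(x).\tag{18}$$
Under $\mathsf P^*$ the variables $F_j(x)$ are $\sqrt v$-Lipschitz functions of independent Gaussian fields. Their means are at least $I-\mathcal E$, by scaling and (5) with $\epsilon=0$. Hence (G1) gives
$$\mathbb E_{\mathsf Q}\sum\kappa_j(I-F_j(x))_+\le C\mathcal E+\varsigma\sqrt{2\mathcal K}.$$

It remains to remove $P_{t_j}$ from the left side of (18). By the discrete Gronwall inequality, $Y_j$ is a Lipschitz function of $(\xi_0,\dots,\xi_j)$ in the maximum norm. Its constant is at most $\exp(C_\delta\sum\omega_i^{-3}/\sqrt v)$, which is bounded. So it suffices to control the change in $\ln p_t$ and in $X_0,\dots,X_j$ under a displacement $z\sim p_{t_j}$.

For $x$ in the ball, $\mathbb E|\ln p_t(x+z)-\ln p_t(x)|\le CNe^{-L/4}$. For $i\le j$ and fixed $x,z$, the variance of $X_i(x+z)-X_i(x)$ is at most $N|z|^2e^{(j+1)L}$, whose mean over $z$ is $Ne^{-L/8}$. Let $H$ be the exponent in (10). The entropy of $\mathsf Q$ relative to the law with $x$ uniform and independent of the fields is at most
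$$\mathbb E_{\mathsf Q}H(x)\le\operatorname{Var}H(0)\le CNn,$$
by Jensen's inequality and integration by parts. Therefore (G1) gives
$$\mathbb E_{\mathsf Q}|P_{t_j}Y_j-Y_j|\le C_\delta Nn^{3/2}e^{-L/16}\le\mathcal E.$$
This proves (17).

**Conclusion.** With $U=0$ we have $\xi_j\le(Y_j)_-$, so (17) gives
$$\Theta\le C\mathcal E+\varsigma^2-\mathcal K/2 .\tag{19}$$
This proves the upper bound in (i). If the term $\sum c_jX_j$ is present, let $\mathsf Q$ be the corresponding Gibbs law. The argument is unchanged, except that (16) acquires the term
$$\mathbb E_{\mathsf Q}\sum c_jX_j(x)\le v\sum(c_j+c_j^2)+\mathcal K/2,$$
where we used (G1). The last summand is absorbed by (19).

In (ii) we have $\varsigma^2\le CNL^2/n$. If $\mathcal K\ge2\alpha\mathcal Ih$, then (19) already gives the upper bound. Otherwise take $U$ from Lemma 2(a). The entropy inequality $-\mathcal K\le\mathbb E_{\mathsf Q}A_J+\ln\mathbb E_{\mathsf P^*}e^{-A_J}$ gives $\Theta\le\mathbb E_{\mathsf Q}\Pi+\mathcal E$. By (14) and (17),
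$$\Theta\le-(\alpha\mathcal I-C\delta)h+C_\delta(\mathcal E+\varsigma\sqrt h).$$
Young's inequality bounds the last term by $\delta h+C_\delta\varsigma^2$. Since $\delta$ is arbitrary, the upper bound in (ii) follows.

### 3.4 The lower bound

We use a second moment computation, truncated under a rooted measure as in the theory of multiplicative chaos [23]. Planting the coarsest block as well allows us to keep the term of order $N$.

**Step 1: a density supported on good paths.** In this subsection $\xi_j(x)=-\sqrt v+\sum_{i=1}^j(X_i(x)-v)$. Take $q_j(x)$ from Lemma 2(b), and put
$$D_j=\prod_{i=1}^jw_iq_i,\qquad D=D_J .$$
For each $x$ this is a martingale of mean one. For large $n$, Lemma 2(b) and the positivity of $Y_j$ on $\{D_j>0\}$ give
$$q_j\le n,\qquad D_j\le e^{jv/2+\mathcal E}.\tag{20}$$
Where $D>0$, summation by parts gives
$$\sum_{j\ge1}\lambda_jX_j-\ln D\ge v\sum_{j\ge1}(\lambda_j-\tfrac12)+\Pi_0-\mathcal E .\tag{21}$$
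Here $\Pi_0$ is the right side of (13) for part (i), and of (15) for part (ii).

Suppose that $u(x-y)\ge e^{-(i-1/2)L}$. Then each block $X_j$ with $j\ge i$ has correlation at most $\exp(-e^{L/2})$ between $x$ and $y$. Given the earlier blocks, the product $\prod_{j\ge i}w_jq_j$ has mean one and second moment at most $(n^2e^v)^J\le e^{4Nn}$. By (G4),
$$\mathbb E\Big[\prod_{j\ge i}(w_jq_j)(x)\,(w_jq_j)(y)\,\Big|\,X_1,\dots,X_{i-1}\Big]\le e^{N/n^{20}}.\tag{22}$$

**Step 2: the reference measure.** Let $\epsilon=C_0\mathcal E/v$, where $C_0$ is a large absolute constant, and let $\theta=\sqrt{1-\epsilon}$. Take $z\sim p_\tau$ independent of the fields, and set
$$\hat X=X_0+\theta Nk(u(\cdot)),\quad\hat w=e^{\theta\hat X-\theta^2v/2},\quad\hat W=P_\tau\hat w(z),\quad\mu(y)=\frac{p_\tau(y-z)\hat w(y)}{\hat W}.$$

This construction can be *re-rooted*: if $x$ is drawn from $\mu$, then $(\hat X(x+\cdot),z-x)$ has the same law as $(\hat X,z)$. Indeed, relative to the unplanted law of the field and $\mathrm dz\,\mathrm dx$, the joint density is $p_\tau(z)p_\tau(z-x)\hat w(0)\hat w(x)/\hat W$. It is invariant under translating the field by $x$ and replacing $(z,x)$ by $(z-x,-x)$. The stationary fields $X_1,\dots,X_J$ can be translated along with it.

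The Poincaré inequality and re-rooting give
$$\operatorname{Var}\ln\hat W\le v+\frac N\tau\,\mathbb E\int|y-z|^2\mu(y)\,\mathrm dy=v+N.$$
By (5), the event
$$E=\big\{\ln\hat W\ge I-\tfrac N2\epsilon(L/4+1)-2\mathcal E\big\}$$
therefore has probability $1-o(1)$. It is invariant under re-rooting.

W.h.p. we have $|X_0(0)|\le\mathcal E$ and $|Nu(z)/\tau-N/2|\le\mathcal E$. On $E$ it follows that
$$\ln\frac{p_\tau(y-z)}{\hat W}\le\tfrac N2\big[\gamma-1+\epsilon(L/4+1)\big]+4\mathcal E\qquad\text{whenever }u(y)\le e^{-L/2}.\tag{23}$$
For large $C_0$ this implies that, w.h.p. on $E$, the origin belongs to
$$\mathcal G=\big\{y:\ \hat X(y)\ge\theta v-\mathcal E,\ \ \ln\mu(y)\le m_0-\epsilon v/4\big\}.$$
Combining (23) with Lemma 1(c) for $K=\theta^2k$ gives, w.h.p. on $E$,
$$\mu\big(u\le e^{-L/2}\big)\le e^{-\epsilon v/10+8\mathcal E}.\tag{24}$$
Moreover $\mathbb E\mu(u>e^{-L/16})\le4e^{-L/16}$, because both $z$ and $z-x$ have law $p_\tau$.

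Cover the remaining range of $u$ by at most $nL$ shells $\{e^{-b-1/n}<u\le e^{-b}\}$ with $b\in[L/16,L/2]$. By the pigeonhole principle, one deterministic shell $\mathcal S$ satisfies
$$\mathbb P\big(E,\ \mu(\mathcal S)\ge n^{-2}\big)\ge n^{-2}.\tag{25}$$
This fixes $b$, which depends only on $N$ and $n$.

**Step 3: nearby points carry little mass.** Put
$$\Upsilon(x)=\int_{\mathcal G\cap\{u(y-x)\le e^{-L/2}\}}D(y)\mu(y)\,\mathrm dy .$$
We show that under the law $D(0)\mathbb P$, w.h.p. on $E$, we have $\Upsilon(0)\le e^{-\mathcal E}$.

Split the ball into the regions $\mathcal R_j=\{e^{-(j+3/2)L}<u\le e^{-(j+1/2)L}\}$, $0\le j<J$, omitting the lower constraint for $j=J-1$. Condition on $z,X_0,\dots,X_{j+1}$, and apply (22) with $i=j+2$ and Markov's inequality. W.h.p. the contribution of $\mathcal R_j$ is at most $e^{2\mathcal E}\int_{\mathcal R_j\cap\mathcal G}D_{j+1}\mu$.

Let $j\ge1$. On $\mathcal G$, (20) gives
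$$\mu D_{j+1}\le n^2e^{m_{j-1}-\epsilon v/4+\mathcal E}\,w_jw_{j+1}.$$
The law of $(X_j,X_{j+1})$ is at most $n^2$ times the law planted at $0$. Rescaling space by $e^{jL/2}$ and applying Lemma 1(c) and (4), we find that w.h.p.
$$\int_{\mathcal R_j}w_jw_{j+1}\le e^{-jv/2}\,e^{\frac N2(1-\gamma)+4\mathcal E}=e^{-m_{j-1}+4\mathcal E}.$$
The terms $m_{j-1}$ cancel.

For $j=0$ use $D_1\le nw_1$, (23), and Lemma 1(c) with $K(u)=\theta^2k(u)+k(e^Lu)$. This gives the bound (24) multiplied by $n$.

Summing over $j$, we get $\Upsilon(0)\le e^{-\epsilon v/10+C\mathcal E}$ with an absolute constant $C$. Since $\epsilon v=C_0\mathcal E$, the assertion holds for large $C_0$.

**Step 4: the second moment.** Let
$$\Xi=\int_{\mathcal S\cap\mathcal G}D(x)\,\mathbf 1\{\Upsilon(x)\le e^{-\mathcal E}\}\,\mu(x)\,\mathrm dx,$$
and write $\mathbb E'$ and $\mathbb P'$ for conditioning on $(X_0,z)$. Re-rooting and Steps 2 and 3 show that $\mathbb E[\mathbf 1_E(\mu(\mathcal S)-\mathbb E'\Xi)]$ is smaller than any power of $1/n$. By (25), there is therefore an event $E'$ for $(X_0,z)$, of probability at least $n^{-2}/2$, on which
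$$\mu(\mathcal S)\ge n^{-2},\qquad\mathbb E'\Xi\ge\mu(\mathcal S)-n^{-20}.$$

In $\Xi^2$, the pairs with $u(x-y)\le e^{-L/2}$ contribute at most $e^{-\mathcal E}\Xi$. The other pairs are controlled by (22) with $i=1$. Hence
$$\mathbb E'\Xi^2\le e^{-\mathcal E}+\mu(\mathcal S)^2e^{N/n^{20}}.$$
On $E'$ the Paley–Zygmund inequality gives $\mathbb P'(\Xi\ge n^{-20})\ge e^{-N/n^{10}}$.

On $\mathcal S\cap\mathcal G$ we have $\ln\mu\le m_0$ and, by (4), $X_0\ge v-N(b-\gamma)-C\mathcal E$. Together with (21) this gives
$$\mathcal Z\ge e^{\mathcal M+\Pi_0-C\mathcal E}\,\Xi .$$

Now apply (G1) twice. As a function of $X_1,\dots,X_J$, the variable $\ln\mathcal Z$ is $C\sqrt{Nn}$-Lipschitz. On $E'$, therefore,
$$\mathbb E'\ln\mathcal Z\ge\mathcal M+\Pi_0-C\mathcal E-CNn^{-9/2}.$$
The left side does not depend on $z$ and is a $C\sqrt v$-Lipschitz function of $X_0$. Since $\mathbb P(E')\ge n^{-2}/2$,
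$$\mathbb E\ln\mathcal Z\ge\mathcal M+\Pi_0-C\mathcal E .$$
This gives both lower bounds and completes the proof of the Proposition. ∎

### 3.5 Proof of Theorems 1 and 2

Take $b$ from the Proposition, put $S=n+b-\ln2$, and substitute $\mathbf r=\sqrt N e^{S/2}x$. The ball in (1) becomes $\{u\le e^{-b}\}$, and $d^N\mathbf r=(2\pi e^{S+1})^{N/2}\mathrm dx$.

Let $\Gamma$ be a random variable with $\mathbb P(\Gamma>s)=e^{-e^s}$, so that $\mathbb E\Gamma=-\gamma$. By Frullani's integral, $-V/T$ has structure function $N\int\lambda(s)^2(1-e^{-ue^s})ds$, where
$$\lambda(s)^2=T^{-2}\int\mathbb P(\Gamma>s-s_\nu)\,\varrho(d\nu),\qquad s_\nu=S-\ln(a^2+e^{n\nu}).\tag{26}$$
The profile $\lambda$ is bounded and nonincreasing.

The structure function also equals $N\,\mathbb E\int_{\Gamma-\ln u}^\infty\lambda^2$. For two points of the ball, $\mathbb E(\Gamma-\ln u)_-\le u\le4e^{-b}$. Suppose that two bounded profiles have tail integrals $\int_s^\infty\lambda^2$ within $\Delta$ of each other for all $s\ge0$. Then by (G2) their values of $\mathbb E\ln Z$ differ by at most $N(\Delta+Ce^{-b})$. In particular, the modes $s<0$ may be discarded.

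**Reduction to blocks.** Put $\varpi=1$ for Theorem 1 and $\varpi=L/n$ for Theorem 2. In the latter case we check below that $\lambda'=O(1/n)$ up to a distance of order $n$ beyond the point where $\lambda=1$. We replace $\lambda$ by $\lambda^+=\max(\lambda,1)$ on $[0,(J+1)L]$, and by $0$ elsewhere, with two choices of $J$.

- For the lower bound, take $J=\lfloor2n/L\rfloor$. The discarded modes are negligible. By (G3), raising the profile increases $\mathbb E\ln Z$ by at most $\frac N2\int((\lambda^+)^2-\lambda^2)$. This is exactly the increase of $N\int\varphi(\lambda)$.
- For the upper bound, take the least $J\ge1$ with $\lambda(JL)\le1$. By (G3), the discarded modes contribute at most $\frac N2\int\lambda^2=N\int\varphi(\lambda)$, integrated over their range. Raising the profile can only increase $\mathbb E\ln Z$. It affects at most the last two blocks, and changes $\int\varphi(\lambda)$ by $O(L\varpi)$.

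Next replace $\lambda^+$ on each block by its root mean square $\lambda_j$. The tail integrals are unchanged at multiples of $L$, so this costs $O(NL\varpi)$. The squared oscillations of $\lambda^+$ over the blocks sum to $O(\varpi)$, and so $L\sum(\lambda_j-\frac12)=\int\varphi(\lambda^+)+O(L\varpi)$.

Thus, up to $O(NL\varpi)$, the difference $\mathbb E\ln Z-N\mathcal N$ is bounded below and above by $\mathbb E\ln\mathcal Z-\mathcal M$ for the two respective block models. Here
$$\mathcal N=\tfrac12\ln(2\pi e)+\tfrac S2+\int_0^\infty\varphi(\lambda(s))\,ds-\lambda_0(b-\gamma)+\tfrac12(1-\gamma).\tag{27}$$

**Theorem 1.** Put $y_s=(S-\gamma-s)/n$. Extend $\sigma$ by $0$ to the left of $0$ and by $T_c$ to the right of $1$. From (26),
$$\int_0^\infty\big|T^2\lambda(s)^2-\sigma(y_s)^2\big|\,ds=O(1).$$
Since $\varphi$ is a Lipschitz function of $\lambda^2$, we get $\mathcal N=\ell\,\mathcal P+O(L)$. Part (i) of the Proposition now gives (8). ∎

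**Theorem 2.** In the range $y_s\ge\nu_*/2$, formula (26) reads
$$T^2\lambda(s)^2=\mathbb E\,\sigma^2\big(y_s+(\Gamma+\gamma)/n\big),\tag{28}$$
up to an error that is exponentially small in $n$, as is its derivative. Outside this range $\lambda<1$. Differentiating (28) shows that $\lambda'=O(1/n)$ in this range. If also $s\ge L$, then
$$\lambda'(s)=-\frac{\sigma'(1-s/n)}{nT}+O(L/n^2).$$
So both block models satisfy the hypotheses of part (ii), with $\bar\lambda(y)=\max(1,\sigma(1-y)/T)$ and $y_*=1-\nu_*$. For this profile $\alpha\mathcal Ih=\mathcal A(N\ell)^{1/3}$.

It remains to evaluate (27). The variable $\Gamma+\gamma$ is centred, and $(\sigma^2)'$ has bounded variation on $(0,\infty)$. Taylor's formula in (28) therefore gives
$$\int_{y_s\ge\nu_*/2}\big|T^2\lambda^2-\sigma(y_s)^2\big|\,ds=O(1/n).$$
This controls the part $(\lambda-1)_+^2$ of $\varphi$. For the quadratic part, (26) gives directly
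$$T^2\int_0^\infty\lambda^2=\int(s_\nu-\gamma)\,\varrho(d\nu)+O(e^{-b})=\int_0^\infty\sigma(y_s)^2ds-T_{\min}^2\ln(1+a^2)+O(1/n).$$
Consequently
$$\int_0^\infty\varphi(\lambda)=n\int_0^1\varphi\Big(\frac\sigma T\Big)+(b-\gamma-\ln2)\Big(\frac{T_c}T-\frac12\Big)-\frac{T_{\min}^2}{2T^2}\ln(1+a^2)+O(1/n).$$
Insert this in (27), together with $\lambda_0=T_c/T+O(L/n)$. Both $b$ and $\gamma$ cancel, leaving
$$\mathcal N=\ell\,\mathcal P+\mathcal C+O(L^2/n).$$

By part (ii), the left side of (9) is at most $\delta h+C_\delta(\mathcal E+NL^2/n)$. Finally,
$$\sqrt v\,(\ln n)^2=h^{3/4}\big(N(\ln n)^{18}/n\big)^{1/4}.$$
Young's inequality bounds the total error by $2\delta h+C_\delta N(\ln n)^{18}/n$. Since $\delta$ is arbitrary, (9) follows. ∎

### 3.6 Overlaps and multifractality of the Gibbs measure

Let $\mathbf r^1,\mathbf r^2$ be independent samples from the Gibbs density $p_T=e^{-V/T}/Z$, and let $\langle\cdot\rangle$ denote their average.

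**Corollary.** *Let $\varrho$ and $T>0$ be arbitrary, and let $R\to\infty$ with any choice of $N=N(R)\ge1$.*

*(a) At every continuity point $\nu\in(0,1)$ of $\sigma$ with $\sigma(\nu)>0$,*
$$\mathbb E\big\langle\mathbf 1\{|\mathbf r^1-\mathbf r^2|^2>2NR^{2\nu}\}\big\rangle\to\min\big(1,T/\sigma(\nu)\big).$$

*(b) For every real $q\ne0$, in probability,*
$$-\frac1{N\ell}\ln\int p_T^q\,d^N\mathbf r\to q\,\mathcal P(T)-\mathcal P(T/|q|).$$

These are the Parisi function and the multifractal exponents predicted in [1]. Part (a) is proved in Appendix A. Part (b) follows from Theorem 1. Indeed, the integral equals $Z(T/q)/Z(T)^q$, the law of $V$ is symmetric, and $\operatorname{Var}\ln Z\le CN\ell$ by (G1).

## 4. Discussion and conclusion

### 4.1 The crossover dimension

Under the hypotheses of Theorem 2, and for any $N=N(R)$,
$$\frac1N\mathbb E\ln Z-\mathcal P\ln R=\mathcal C-(\mathcal A+o(1))\Big(\frac{\ln R}{N^2}\Big)^{1/3}+o(1),\qquad\mathcal A>0 .$$
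The right side tends to the replica value $\mathcal C$ if and only if $N/\sqrt{\ln R}\to\infty$. If $N/\sqrt{\ln R}\to x\in(0,\infty)$, it tends to $\mathcal C-\mathcal Ax^{-2/3}$. If $N/\sqrt{\ln R}\to0$, it diverges. So the limits of large dimension and large size commute at leading order, and fail to commute at the next order. The same formula shows that the term $(N\ell)^{1/3}$ in Theorem 1 cannot be improved in general.

### 4.2 Final remarks

The Airy term dominates the remainder in (9) for all $N\le\ell^2/(\ln\ell)^{29}$. Beyond that range (9) still holds, but it need not resolve the third term. This is probably more than a technical limit. The confined walk relaxes over about $(\ell^2/N)^{1/3}$ units of $s$. At $N\sim\ell^2$ this is a single unit, on which the potential no longer has approximately independent increments across scales. We expect a different correction there.

We have not determined the term of order $N$ for $T\ge T_c$, for $T\le T_{\min}$, or for discrete spectra. In those cases our results are Theorem 1 and the Corollary.

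## Appendix A: The overlap function

We use the perturbation method of [3,9,12]. Fix $0<y_1<y_2<1$, and multiply the profile (26) by $1+\eta$ on the interval $\Delta=[S-ny_2,S-ny_1]$, where $|\eta|\le\frac12$. The resulting value $F(\eta)$ of $\mathbb E\ln Z$ is convex in $\eta$.

Repeat the upper reduction of Section 3.5 with the unperturbed value of $J$. The discarded modes contribute at most half their perturbed variance. The block amplitudes become $\lambda_j+c_j$, where $c_j=\eta\lambda_j$ on blocks inside $\Delta$ and $c_j=0$ on blocks outside it. At most two blocks are of neither kind. Part (i) of the Proposition and Theorem 1 give
$$\frac{F(\eta)-F(0)}{Nn}\le\eta\int_{y_1}^{y_2}\frac\sigma T\min\Big(\frac\sigma T,1\Big)dy+C\eta^2+o(1).$$
This holds for both signs of $\eta$. By convexity, $F'(0)/(Nn)$ converges to the integral on the right.

On the other hand, Gaussian integration by parts gives
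$$\frac{F'(0)}{Nn}=\int_{y_1}^{y_2}\frac{\sigma(y)^2}{T^2}\,\tilde\pi(y)\,dy+o(1),\qquad\tilde\pi(y)=\mathbb E\Big\langle1-\exp\Big(-\frac{|\mathbf r^1-\mathbf r^2|^2}{2NR^{2y}}\Big)\Big\rangle .$$
The function $\tilde\pi$ is nonincreasing. Taking short intervals on either side of $\nu$, we obtain $\tilde\pi(\nu)\to\min(1,T/\sigma(\nu))$ at the points in question. For every $\eta>0$, the probability in part (a) lies between $\tilde\pi(\nu+\eta)-o(1)$ and $\tilde\pi(\nu-\eta)+o(1)$. Letting $\eta\to0$ with $\nu\pm\eta$ continuity points of $\sigma$ proves (a). ∎

## Appendix B: Proof of Lemma 2

Constants here may depend on $\delta$. With $g$ a standard Gaussian independent of the past, (11) reads
$$\zeta_{j+1}=\frac{\omega_j}{\omega_{j+1}}\Big(\zeta_j+\frac g{\omega_j}+\frac{U(\zeta_j)}{\sqrt v\,\omega_j^3}\Big).$$
Let $\psi$ be Lipschitz with $\zeta\psi'(\zeta)$ bounded. As long as $U(\zeta_j)$ is bounded, the conditional mean $\bar\psi_j$ of $\psi(\zeta_{j+1})$ satisfies
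$$\bar\psi_j=\mathbb E_g\,\psi(\zeta_j+g/\omega_j)+O(\omega_j^{-3}).\tag{29}$$

(a) Put $\alpha'=\alpha-\delta/3$. The function $\psi_0(\zeta)=\mathrm{Ai}(2^{1/3}(\zeta-\alpha'))$ is positive on $[0,\infty)$ and solves $\frac12\psi_0''=(\zeta-\alpha')\psi_0$. Let $\psi=\psi_0+\eta$ on this half-line, and let $U=\psi''/(2\psi)$. For small $\eta>0$ we have $U\le\zeta-\alpha+2\delta/3$ on $[0,\infty)$.

Extend $\psi$ to a smooth positive function on $\mathbb R$ that is constant near $-\infty$. Then $U$ is bounded and Lipschitz. The required bound on $U$ holds just to the left of $0$ by continuity, and further left once $M$ is large.

By (29) and Taylor's formula, $\bar\psi_j\le\psi(\zeta_j)\exp(U(\zeta_j)\omega_j^{-2}+C\omega_j^{-3})$. Hence
$$\mathbb Ee^{-A_j}\psi(\zeta_j)\le\psi(\zeta_0)\exp\Big(C\sum\omega_i^{-3}\Big).$$
Since $\psi$ is bounded above and away from zero, (a) follows.

(b) Choose $B$ so large that the lowest Dirichlet eigenvalue $\alpha_B$ of $-\frac12\partial_\zeta^2+\zeta$ on $(0,B)$ is at most $\alpha+\delta/2$. Let $\psi$ be its positive eigenfunction, extended by zero. Then
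$$\psi=\psi_1+\psi'(0^+)\,\zeta_-+|\psi'(B^-)|\,(\zeta-B)_+,$$
where $\psi_1$ continues the eigenfunction linearly outside $[0,B]$. The function $\psi_1''$ is Lipschitz, because $\psi''$ vanishes at both endpoints.

Suppose that $\zeta_j\in(0,B)$. Write $\omega=\omega_j$ and $d=\omega\operatorname{dist}(\zeta_j,\{0,B\})$, so that $\psi(\zeta_j)\ge cd/\omega$. By (29),
$$\bar\psi_j\ge\psi(\zeta_j)\Big(1+\frac{\zeta_j-\alpha_B}{\omega^2}\Big)-\frac C{\omega^3}+\frac c\omega\,\mathbb E(g-d)_+ .$$
Since $U(\zeta)\le\zeta-\alpha_B-\delta/2$, for large $\omega_*$ this gives
$$\bar\psi_j\ge\psi(\zeta_j)e^{U(\zeta_j)/\omega^2}+\frac{cd-C}{\omega^3}+\frac c\omega\,\mathbb E(g-d)_+ .$$
If $d\ge C/c$, the middle term is nonnegative. Otherwise it is dominated by half of the last term, once $\omega_*$ is large. In both cases
$$\bar\psi_j\ge\psi(\zeta_j)e^{U(\zeta_j)/\omega^2}\qquad\text{and}\qquad\bar\psi_j\ge c'/\omega .$$

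Define $q_{j+1}=\psi(\zeta_{j+1})/\bar\psi_j$ if $\zeta_j\in(0,B)$, and $q_{j+1}=1$ otherwise. Then $q_{j+1}$ has conditional mean one and is at most $C\omega_j$. The product $q_1\cdots q_j$ vanishes at the first exit from $(0,B)$. Before that exit it telescopes to at most $e^{-A_j}\psi(\zeta_j)/\psi(\zeta_0)$. Since $\zeta_0=1/\omega_0$, we have $\psi(\zeta_0)\ge c/\omega_0$, and (b) follows. ∎
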